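\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{classical}{Gradient inequality}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bep}{\boldsymbol{\varepsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}

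\title{A Short Convergence Proof for Constrained Block\\ Majorization-Minimization in Item Response Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{cBMM} algorithm of Qu, Heng, Zeng and Liu fits an item response model to the benchmark results of large language models. Their main theorem says that bounded, non-degenerate iterates have finite length and converge to a KKT point, linearly if the Kurdyka--\L{}ojasiewicz (KL) exponent is $1/2$. We give a short proof whose only external input is the classical gradient inequality for analytic functions. It examines each sweep just before the last block update, where the three least squares optimality conditions describe the three components of a single gradient. Nonsmooth KL theory and the cited rate theorem are no longer needed, and the fitted scores are seen to converge under boundedness alone. For incomplete data, we also show that the three updates cannot be allowed to mix masked and unmasked norms.
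\end{abstract}

\section{Introduction}
Item Response Theory (IRT) separates the ability of a large language model (LLM) from the difficulty and discrimination of the questions put to it. To fit such models at leaderboard scale, Qu et al.\ \cite{QHZL} introduced constrained block majorization-minimization (\texttt{cBMM}), in which each iteration is a sweep of three least squares updates. Their main result \cite[Theorem 2]{QHZL} is that the whole sequence of iterates converges.

Their proof follows the general scheme for nonsmooth descent methods \cite{ABS,XY}. It establishes a descent lemma and a subgradient lemma in parameter space, each block by block, and obtains the KL property from subanalytic geometry. It then sums a recursion that couples consecutive steps, uses closedness of the subdifferential, and cites a further theorem for the rate.

We show that much less is enough. Our contributions are the following.
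\begin{itemize}
\item \textbf{One estimate in score space}: A sweep consists of three Euclidean projections of one matrix. At the point reached after the second projection, their optimality conditions give the gradient of the loss up to the square root of its decrease.
\item \textbf{One scalar inequality}: Writing the discriminations as squares removes the constraint multiplier. The classical gradient inequality then yields $e_t^{\nu}\le K\sqrt{e_t-e_{t+1}}$ for the gap $e_t$ between the loss and its limit. Both finite length and the linear rate follow from this.
\item \textbf{The scope of the theorem}: Non-degeneracy is used only to pass from scores to parameters. We also settle an ambiguity in \cite{QHZL} concerning missing responses.
\end{itemize}
The convergence proof is contained in Appendix \ref{app:conv} and uses none of the other appendices. Appendix \ref{app:related} credits the devices it borrows.

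\section{Preliminary}
We keep the notation of \cite{QHZL}. There are $N$ models and $J$ items. The response matrix $\Y$ has entries $y_{ij}=\pm1$ on an arbitrary set $\Omega$ of observed pairs, and $y_{ij}=0$ elsewhere. A response is correct with probability $\Phi(x_{ij})$, where $\Phi(x)=1/(1+e^{-x/\sigma})$ for a fixed $\sigma>0$, and the scores are
\begin{equation}\label{eq:score}
\X=\bt\ba^\top+\one\bb^\top,\qquad \bt\in\mathbb{R}^N,\quad \ba,\bb\in\mathbb{R}^J,\quad \ba\ge\zero .
\end{equation}
Here $\bt$ is ability, $\ba$ is discrimination and $\bb$ is easiness. With $\W=(\bt,\ba,\bb)$, the loss is
\[
\ell(\X)=-\sum_{(i,j)\in\Omega}\log\Phi(y_{ij}x_{ij}),\qquad F(\W)=\ell(\bt\ba^\top+\one\bb^\top).
\]
Both functions are nonnegative and real analytic on the whole space. Norms are Euclidean or Frobenius, $\circ$ is the entrywise product, and scalar functions act entrywise.

We use one result without proof. It is the smooth, unconstrained case of the KL property invoked in \cite{QHZL}.

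\begin{classical}[{\L{}ojasiewicz \cite[p.~92]{Loj}; see also \cite[(2.6)]{SU}}]
If $f$ is real analytic near $\bar\bz\in\mathbb{R}^n$, there are $\nu\in[1/2,1)$ and $C>0$ such that $|f(\bz)-f(\bar\bz)|^{\nu}\le C\|\nabla f(\bz)\|$ for all $\bz$ in a neighborhood of $\bar\bz$.
\end{classical}

\section{Methodology}

\subsection{The majorization-minimization principle}
Given current scores $\tilde\X$, put $L=1/(4\sigma^2)$ and
\[
\tilde\Y=\tilde\X-L^{-1}\nabla\ell(\tilde\X)=\tilde\X+4\sigma\Y\circ\Phi(-\Y\circ\tilde\X).
\]
The surrogate is
\[
g(\X)=\ell(\tilde\X)+\langle\nabla\ell(\tilde\X),\X-\tilde\X\rangle+\frac L2\|\X-\tilde\X\|^2
=\frac L2\|\X-\tilde\Y\|^2+\text{const}.
\]
The Hessian of $\ell$ is diagonal with entries in $[0,L]$. Hence $\nabla\ell$ is $L$-Lipschitz, and Taylor's formula gives
\begin{equation}\label{eq:major}
0\le g(\X)-\ell(\X)\le\frac L2\|\X-\tilde\X\|^2 .
\end{equation}

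\subsection{Constrained block-wise optimization}
A sweep of \texttt{cBMM} forms $\tilde\Y$ at the scores of $(\bt,\ba,\bb)$ and minimizes $g$ over each block in turn:
\begin{equation}\label{eq:sweep}
\ba^+=\arg\min_{\mathbf{v}\ge\zero}\|\bt\mathbf{v}^\top+\one\bb^\top-\tilde\Y\|^2,\quad
\bb^+=\frac{(\tilde\Y-\bt\ba^{+\top})^\top\one}{N},\quad
\bt^+=\frac{(\tilde\Y-\one\bb^{+\top})\ba^+}{\|\ba^+\|^2}.
\end{equation}
Let $\W^{(t)}$ be the resulting infinite sequence and $\X^{(t)}$ its score matrices. Discarding the initial point if necessary, we may assume $\ba^{(0)}\ge\zero$.

\textbf{Missing responses.}\quad
For complete data, \eqref{eq:sweep} is exactly Algorithm 1 of \cite{QHZL}. For incomplete data, that paper has two readings. Its $\bb$- and $\bt$-updates are those above, and its convergence proof uses the full norm in all three blocks, with strong convexity moduli $\|\bt\|^2$, $N$ and $\|\ba^+\|^2$. Its pseudocode, however, restricts the norm in the $\ba$-update to $\Omega$. We prove the theorem for \eqref{eq:sweep} and every $\Omega$. Under the other reading the theorem is false, as we show in Appendix \ref{app:examples}.

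\begin{proposition}[Mixed norms]\label{prop:mixed}
Restrict the norm in the $\ba$-update to $\Omega$ and leave the other updates unchanged. Then there is a $3\times4$ response matrix with a sequence of iterates that satisfies \textnormal{(H1)} and \textnormal{(H2)} below and has infinite length.
\end{proposition}

\subsection{Identifiability}
For completeness, we record what the fitted probabilities determine. The proof is in Appendix \ref{app:iden}.

\begin{theorem}[Affine identifiability]\label{thm:iden}
Let $\bt$ be nonconstant, $\ba\ne\zero$ and $\ba,\ba'\ge\zero$. The triplets $(\bt,\ba,\bb)$ and $(\bt',\ba',\bb')$ give the same matrix $\Phi(\X)$ if and only if
\[
\bt'=s(\bt+m\one),\qquad \ba'=\ba/s,\qquad \bb'=\bb-m\ba
\]
for some $s>0$ and $m\in\mathbb{R}$.
\end{theorem}

Thus the rankings of $\bt$ and $\ba$ are identified, as asserted in \cite[Theorem 1]{QHZL}. The same assertion for $\bb$ needs a normalization such as $\one^\top\bt=\one^\top\bt'=0$, which forces $m=0$. Without one, $\ba=\bb=(1,0)^\top$ and $m=2$ reverse the ranking.

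\subsection{Convergence}
The hypotheses are those of \cite{QHZL}.
\begin{itemize}
\item[(H1)] \textbf{Boundedness.} $\sup_t\|\W^{(t)}\|<\infty$.
\item[(H2)] \textbf{Non-degeneracy.} $\inf_t\|\bt^{(t)}\|>0$ and $\inf_t\|\ba^{(t)}\|>0$.
\end{itemize}
The rate statement refers to the usual KL exponent of the constrained problem, which can be written without subdifferentials.

\begin{definition}[KL exponent $1/2$]\label{def:kl}
A multiplier at a feasible point $\W=(\bt,\ba,\bb)$ is a vector $\bmu\ge\zero$ with $\bmu\circ\ba=\zero$. The KL exponent at $\W^*$ is $1/2$ if, for some $C$,
\[
F(\W)-F(\W^*)\le C\,\|\nabla F(\W)-(\zero,\bmu,\zero)\|^2
\]
for every feasible $\W$ near $\W^*$ and every multiplier $\bmu$ at $\W$.
\end{definition}

We can now state the main theorem, which is proved in Appendix \ref{app:conv}. Its last sentence is an addition to \cite[Theorem 2]{QHZL}.

\begin{theorem}[Convergence of \texttt{cBMM}]\label{thm:conv}
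If the iterates of \eqref{eq:sweep} satisfy \textnormal{(H1)} and \textnormal{(H2)}, then:
\begin{enumerate}
\item[(i)] $\sum_{t}\|\W^{(t+1)}-\W^{(t)}\|<\infty$;
\item[(ii)] $\W^{(t)}$ converges to a point $\W^*=(\bt^*,\ba^*,\bb^*)$;
\item[(iii)] the KKT conditions hold at $\W^*$:
\[
\nabla_{\bt}F=\zero,\quad \nabla_{\bb}F=\zero,\quad \ba^*\ge\zero,\quad \nabla_{\ba}F\ge\zero,\quad \ba^*\circ\nabla_{\ba}F=\zero;
\]
\item[(iv)] if the KL exponent at $\W^*$ is $1/2$, then $\|\W^{(t)}-\W^*\|\le C\alpha^t$ for some $C>0$ and $\alpha\in(0,1)$.
\end{enumerate}
Whenever the iterates are defined and satisfy \textnormal{(H1)} alone, $\sum_t\|\X^{(t+1)}-\X^{(t)}\|<\infty$.
\end{theorem}

\section{Conclusion}
The convergence theory of \texttt{cBMM} reduces to three projections, the classical gradient inequality and one telescoping sum. Working with score matrices also separates the two hypotheses: boundedness makes the fitted probabilities converge, and non-degeneracy transfers this to the parameters.

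\textbf{Limitation and future work.}\quad
The argument still rests on analyticity and does not determine the exponent. The proof in \cite{QHZL} remarks that the exponent is $1/2$ at every critical point. This is not so in general (Appendix \ref{app:examples}), and we keep it as a hypothesis, as their theorem does. It would be useful to have conditions on $\Y$ that imply this hypothesis or (H1).

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\section{Appendices}

\subsection{Related work}\label{app:related}
\textbf{Majorization and block descent.}\quad
The algorithm and parts (i)--(iv) of Theorem \ref{thm:conv} are due to Qu et al.\ \cite{QHZL}, whose proof is the only earlier one we know. Quadratic majorization of logistic factor models appears in \cite{dL}, and imputation as majorization in \cite{Kiers}. General convergence theorems for such methods are given in \cite{ABS,XY,LWLZ}. They rest on nonsmooth versions of the gradient inequality, and we use none of them.

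\textbf{Arguments from the classical inequality.}\quad
The telescoping sum in Step 2 below is \L{}ojasiewicz's, in the discrete form of Absil, Mahony and Andrews \cite{AMA}. Uschmajew \cite{Usch} applied their theorem to unconstrained rank-one alternating least squares. Pulling the inequality back along an analytic parametrization of the feasible set appears in \cite[Proposition 2.2]{SU}, and Chen and So \cite{CS} use the entrywise square in this way. The stationarity and rate conclusions of \cite{SU} require a lower bound on step lengths that can fail near the boundary, which is why Cai et al.\ \cite{CDLH} assume eventual interiority. The covering of the cluster set follows \cite{AB}. Our absorption of an error of the size of one decrease is a variant of a case distinction of Merlet and Pierre \cite{MP}. What we add is Lemma \ref{lem:sweep}, through which these devices give the whole theorem, including at the boundary.

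\subsection{Proof of Theorem \ref{thm:iden}}\label{app:iden}
Since $\Phi$ is injective, equal probabilities mean equal scores. Subtracting column means gives $(\bt-\bar\theta\one)\ba^\top=(\bt'-\bar\theta'\one)\ba'^\top$, a nonzero matrix of rank one. Its factors are unique up to scale, so $\bt'-\bar\theta'\one=s(\bt-\bar\theta\one)$ and $\ba'=\ba/s$, and nonnegativity forces $s>0$. Hence $\bt'=s(\bt+m\one)$ for some $m$, and \eqref{eq:score} gives $\bb'=\bb-m\ba$. The converse follows by substitution. \qed

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Assume (H1). Constants in $O(\cdot)$ do not depend on $t$. Denote the decrease in sweep $t$, and the point reached before its last update, by
\[
d_t=F(\W^{(t)})-F(\W^{(t+1)}),\qquad \Z^{(t)}=(\bt^{(t)},\ba^{(t+1)},\bb^{(t+1)}).
\]

\begin{lemma}[One sweep]\label{lem:sweep}
Write $\W^{(t)}=(\bt,\ba,\bb)$ and $\W^{(t+1)}=(\bt^+,\ba^+,\bb^+)$. Then
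\begin{equation}\label{eq:move}
\|\bt\|^2\|\ba^+-\ba\|^2+N\|\bb^+-\bb\|^2+\|\ba^+\|^2\|\bt^+-\bt\|^2\le 2d_t/L,
\end{equation}
and there is a multiplier $\bmu^{(t)}$ at $\Z^{(t)}$ such that
\begin{equation}\label{eq:mid}
F(\Z^{(t)})=F(\W^{(t)})+O(d_t),\qquad \nabla F(\Z^{(t)})=(\zero,\bmu^{(t)},\zero)+O(\sqrt{d_t}).
\end{equation}
\end{lemma}

\begin{proof}
Let $\X_k$ be the score matrix after $k=0,1,2,3$ of the updates, and let $\Gm_k=\nabla g(\X_k)$. For $k\ge1$, the matrix $\X_k$ minimizes $g$ on a convex set containing $\X_{k-1}$, so
\[
g(\X_{k-1})-g(\X_k)=\langle\Gm_k,\X_{k-1}-\X_k\rangle+\frac L2\|\X_k-\X_{k-1}\|^2\ge\frac L2\|\X_k-\X_{k-1}\|^2 .
\]
By \eqref{eq:major}, the three left sides add up to at most $d_t$. This is \eqref{eq:move}. It also shows that the four matrices lie within $O(\sqrt{d_t})$ of one another and that $g(\X_2)=\ell(\X_0)+O(d_t)$. Since $\ell(\X_2)=g(\X_2)+O(d_t)$ by \eqref{eq:major}, the first half of \eqref{eq:mid} follows.

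The gradients of $\ell$ and $g$ are $L$-Lipschitz and agree at $\X_0$. So $\D=\nabla\ell(\X_2)$ is within $O(\sqrt{d_t})$ of every $\Gm_k$, and by (H1)
\[
\nabla F(\Z^{(t)})=(\D\ba^+,\ \D^\top\bt,\ \D^\top\one)=(\Gm_3\ba^+,\ \Gm_1^\top\bt,\ \Gm_2^\top\one)+O(\sqrt{d_t}).
\]
The optimality conditions of the three updates say precisely that $\Gm_1^\top\bt$ is a multiplier at $\Z^{(t)}$, that $\Gm_2^\top\one=\zero$, and that $\Gm_3\ba^+=\zero$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
By \eqref{eq:move}, $F(\W^{(t)})$ decreases to a limit $F^*\ge0$. Put $e_t=F(\W^{(t)})-F^*$, so that $d_t=e_t-e_{t+1}\to0$.

\textit{Step 1: The scalar inequality.} Consider the analytic function $f(\bt,\bu,\bb)=F(\bt,\bu\circ\bu,\bb)$ along the bounded sequence $\bz_t=(\bt^{(t)},\sqrt{\ba^{(t+1)}},\bb^{(t+1)})$. We have $\nabla_{\bu}f=2\bu\circ\nabla_{\ba}F$ and $\sqrt{\ba^{(t+1)}}\circ\bmu^{(t)}=\zero$, so \eqref{eq:mid} becomes
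\[
f(\bz_t)-F^*=e_t+O(d_t),\qquad \nabla f(\bz_t)=O(\sqrt{d_t}).
\]
In particular, $f=F^*$ on the compact set of cluster points of $(\bz_t)$. Cover this set by finitely many open neighborhoods from the gradient inequality, and let $\nu\in[1/2,1)$ be the largest of their exponents. For large $t$, the point $\bz_t$ lies in one of them and $|f(\bz_t)-F^*|\le1$, so $|f(\bz_t)-F^*|^\nu=O(\sqrt{d_t})$. Hence, for some $K>1$ and all large $t$,
\begin{equation}\label{eq:key}
e_t^{\nu}\le|f(\bz_t)-F^*|^{\nu}+O(d_t^{\nu})\le K\sqrt{d_t}.
\end{equation}

\textit{Step 2: Finite length.} If $d_t>0$, then \eqref{eq:key} gives $\sqrt{d_t}\le Kd_te_t^{-\nu}\le K\int_{e_{t+1}}^{e_t}s^{-\nu}\,ds$. Summing, we get for large $t$
\begin{equation}\label{eq:tail}
\sum_{k\ge t}\sqrt{d_k}\le\frac{K}{1-\nu}\,e_t^{1-\nu}.
\end{equation}
We saw that $\|\X^{(t+1)}-\X^{(t)}\|=O(\sqrt{d_t})$, so the scores have finite length. Now assume (H2). Then \eqref{eq:move} gives $\|\W^{(t+1)}-\W^{(t)}\|=O(\sqrt{d_t})$, which proves (i) and hence (ii).

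\textit{Step 3: Stationarity.} Since $\Z^{(t)}\to\W^*$, \eqref{eq:mid} shows that $(\zero,\bmu^{(t)},\zero)\to\nabla F(\W^*)$. Taking limits in $\ba^{(t+1)}\ge\zero$, $\bmu^{(t)}\ge\zero$ and $\bmu^{(t)}\circ\ba^{(t+1)}=\zero$ gives (iii).

\textit{Step 4: Linear rate.} If the KL exponent is $1/2$, then Definition \ref{def:kl} at $\Z^{(t)}$ and \eqref{eq:mid} give $e_t=O(d_t)$ for large $t$. So $e_t\le K^2d_t$ for some $K>1$, that is, $e_{t+1}\le(1-K^{-2})e_t$. Step 2 now applies with $\nu=1/2$, and \eqref{eq:tail} gives $\|\W^{(t)}-\W^*\|=O(\sqrt{e_t})$ for large $t$. This is (iv) with $\alpha=\sqrt{1-K^{-2}}$, once $C$ is enlarged to cover the finitely many earlier $t$.
\end{proof}

\subsection{Two examples on the scope of the theorem}\label{app:examples}
In both examples $\sigma=1$.

\begin{proof}[Proof of Proposition \ref{prop:mixed}]
\textit{Step 1: An invariant family.} Take
\[
\Y=\begin{pmatrix}1&-1&1&-1\\-1&1&-1&1\\0&0&0&0\end{pmatrix},\qquad
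\begin{aligned}
\bt&=(p,\,p,\,-1-2p)^\top,\\
\ba&=(\alpha_1,\alpha_1,\alpha_2,\alpha_2)^\top,\\
\bb&=(\beta_1,\beta_1,\beta_2,\beta_2)^\top .
\end{aligned}
\]
Put $\bx=p\bal+\bbe\in\mathbb{R}^2$, $\bep=-2\tanh(\bx/2)$ and $\lambda=(1+2p)/(3p)$. The observed entries of $\tilde\Y-\tilde\X$ in the $k$-th pair of columns are $2y_{ij}+\varepsilon_k$. Provided $p>0$ and $\bal+\bep/p>\zero$, substitution shows that the mixed iteration preserves this family, with
\[
\bal^+=\bal+\frac{\bep}{p},\qquad \bbe^+=\bbe+\lambda\bep,\qquad p^+=p-\lambda\frac{\bep^\top\bal^+}{\|\bal^+\|^2}.
\]
Thus $\bx^+=\bx+\bep+\lambda(\bep-P\bep)$, where $P$ is the orthogonal projection onto the span of $\bal^+$.

\textit{Step 2: Local dynamics.} Write $s=p-1$, $r=\|\bx\|$ and $\rho=r/s$. For a small $\delta>0$, call a state admissible if
\[
0<s\le\delta,\qquad \tfrac12\le\rho\le1,\qquad |\bal^\top\bx|\le s^3,\qquad \|\bal-\one\|\le\tfrac1{10}.
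\]
At such a state $\|\bx+\bep\|\le r^3/12$ and $\lambda=1-s/3+O(s^2)$; all implied constants here are absolute. Hence $\bal^+=\bal+O(s)$ is positive and $\bep^\top\bal^+=r^2+O(s^3)$. It follows that $P\bep=O(s^2)$ and $\|\bep-P\bep\|^2=r^2+O(s^4)$. Therefore
\[
s^+=s-\frac{r^2}{\|\bal\|^2}+O(s^3),\qquad \bx^+=-\bx+O(s^2),\qquad r^+=r\Bigl(1-\frac s3+O(s^2)\Bigr),
\]
and
\[
\frac{\rho^+}{\rho}=1+\Bigl(\frac{\rho^2}{\|\bal\|^2}-\frac13\Bigr)s+O(s^2).
\]
Since $1.7<\|\bal\|^2<2.3$, the following hold when $\delta$ is small:
\begin{itemize}
\item[(a)] $s^2/10\le s-s^+\le s^2$;
\item[(b)] $|\bal^{+\top}\bx^+|=|\bal^{+\top}(\bx+\bep)|\le s^3/6\le(s^+)^3$;
\item[(c)] the vector $\bal-\bx/2$ changes by $O(s^2)=O(s-s^+)$;
\item[(d)] $\rho=\frac12$ implies $\rho^+<\frac12$, and $\rho=1$ implies $\rho^+>1$.
\end{itemize}

\textit{Step 3: Choice of the initial point.} Start from $s=\delta$, $\bal=\one$ and $\bx=\rho_0\delta(1,-1)^\top/\sqrt2$, with $\rho_0\in I_0=[\frac12,1]$. Summing (c) shows that $\bal=\one+O(\delta)$ after any run of admissible states. Together with (a) and (b), this shows that for small $\delta$ admissibility can be lost only by $\rho$ leaving $I_0$.

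Suppose that, for $\rho_0$ in a compact interval $I_t$, the states up to time $t$ are admissible and $\rho_t$ ranges over all of $I_0$. By (d) and continuity, $\rho_{t+1}$ maps some compact interval $I_{t+1}\subseteq I_t$ onto $I_0$. A point of $\bigcap_tI_t$ therefore gives a sequence that is always admissible, and so satisfies (H1) and (H2).

By (a), $s_t\to0$ and $s_{t+1}\ge s_t(1-s_t)$. Thus $\prod_t(1-s_t)=0$, and so $\sum_ts_t=\infty$. Finally $\|\bal^{(t+1)}-\bal^{(t)}\|=\|\bep^{(t)}\|/p_t\ge s_t/4$, so the length is infinite.
\end{proof}

\textbf{The exponent need not be $1/2$.}\quad
Let $\Y=(1,-1,1,-1,0)^\top(1,-1,0)$. For $s\ge0$, let $\W_s$ have $\bt=(s,s,-s,-s,1)^\top$, $\ba=(s,s,1)^\top$ and $\bb=\zero$. An observed entry contributes $\log(2\cosh(x_{ij}/2))-y_{ij}x_{ij}/2$ to the loss. The vectors $\Y\ba$, $\Y^\top\bt$ and $\Y^\top\one$ vanish, and the observed scores in each column come in opposite pairs $\pm s^2$. It follows that
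\[
F(\W_s)-F(\W_0)=8\log\cosh(s^2/2)\sim s^4,\qquad \nabla F(\W_s)=O(s^3)\qquad(s\to0).
\]
So $\W_0$ is a KKT point with $\bt\ne\zero$ and $\ba\ne\zero$ at which the inequality of Definition \ref{def:kl} fails for $\bmu=\zero$.

\end{document}
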